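# One Defense for All Aggregates: Near-Optimal Dummy Insertion in Hidden Databases with a Known Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The owner of a database behind a top-k search form can slow down the inference of aggregates by inserting dummy tuples. We show that a single insertion scheme is near-optimal for all aggregates at once. We assume a public ranking, attackers who can tell dummies from real tuples, and a known prior under which real tuples are independent given a latent parameter θ. Whatever u adaptive queries reveal about θ under our scheme can be reproduced, up to error η, with Λu queries against *every* scheme with the same dummy budget. The factor Λ is linear in the mutual information d between θ and the database. It is polynomial in the size of the search form, the tuple length, log u and 1/η. We prove that both the factor d and knowledge of the prior are necessary. For independent categorical attributes with top-ranked dummies, we also determine the exact exponent of the best achievable protection. The general scheme is not computationally efficient.

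## 1. INTRODUCTION

A hidden database is reachable only through a form. A user fixes the values of some attributes and receives the k best-ranked matching tuples. The owner often wants each tuple to be found while keeping statistics of the table confidential.

**Example 1:** A rental platform wants tenants to find each vacant apartment. It does not want a competitor to learn the number of vacancies in each district.

**Example 2:** A carrier lists its spare freight capacity. It cannot predict whether a rival will want totals by route, by season or by vehicle type.

Dasgupta, Zhang, Das and Chaudhuri [DZDC09] introduced this privacy problem and proposed to insert flagged dummy tuples. They asked for the fewest dummies that protect given aggregates against an attacker limited to u queries. Their algorithm, COUNTER-SAMPLER, has a guarantee against samplers that rely on non-overflowing queries. On n Boolean attributes, it certifies a cost of at most order n queries per sample. The number of dummies was evaluated only experimentally. Later estimators do not need uniform samples at all [DJJ+10], and subsequent defenses turned to other mechanisms [JZMD11].

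This leaves open what dummy insertion can achieve against arbitrary attackers. It is not even clear that a best placement exists. Different aggregates may call for different dummies, and the dummies that hide one aggregate may give away another.

**Technical Challenge:** Find one insertion scheme that competes with every other scheme, for every aggregate and against every attacker.

**Our Approach:** The owner first rehearses an attack on its own table. The rehearsal takes only steps that remain cheap, relative to the information they yield, wherever dummies are placed. No dummy scheme can therefore keep its findings secret for long. When no such step remains, the minimax theorem supplies a placement of dummies that makes *every* further step expensive relative to its yield. The owner inserts those dummies. We prove that an adaptive attacker then learns almost nothing about the population beyond what the rehearsal found.

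**Summary of Contributions:** We assume a public ranking, readable dummy flags, and a known prior under which real tuples are independent given a parameter θ.

* We develop COUNTER-LEARNER, which is not told which aggregates are sensitive. Any u-query attack on it can be simulated, jointly with θ, using Λu queries against any scheme of equal budget (Theorem 4.4). Let d be the mutual information between θ and the table. For Boolean attributes, O(n)-bit tuples, u ≤ 2^{O(n)} and constant error, Λ = O(n²d).
* We obtain a bicriteria solution to the optimization problem of [DZDC09], for tolerances above the sampling fluctuation of the aggregate. A budget that can protect each aggregate *separately* against Λu queries protects all of them *together* against u queries, with a small loss in the privacy parameters (Corollary 4.5).
* We show that Λ must grow linearly in d, and that the scheme must depend on the prior (Theorem 4.6).
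* For independent categorical attributes and top-ranked dummies, we compute the optimal query exponent (Theorem 5.1). In that model, with m real tuples in expectation, any uncertainty about the marginals lets m dummies force m^{Ω(1)} queries.

Section 2 gives the model and Section 3 the main ideas. Section 4 presents the algorithm and its analysis. The case study is in Section 5, followed by related work and final remarks.

## 2. PRELIMINARIES

### 2.1 Hidden Databases

There are n searchable attributes a₁,…,aₙ with finite domains of sizes U₁,…,Uₙ. Put W = 2 + ΣUᵢ. Tuples may have further displayed fields, such as a price, a serial number and a real/dummy flag.

Let X = X_real ⊔ X_dum be the finite set of possible tuples. The ranking is a fixed, public, strict total order on X. The published table consists of a set D ⊆ X_real and a multiset F of elements of X_dum. For R ⊆ X, we write D(R) and F(R) for the numbers of real and dummy tuples in R.

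A *query* Q fixes some searchable attributes, and we identify it with the subset of X that it selects. Its answer consists of the first k published tuples in Q, together with an overflow bit saying whether there are more. Every real tuple must remain retrievable. We therefore let a user turn the pages of a query that fixes all n attributes, at one query per page.

We model external knowledge by an arbitrary prior π on vectors θ ∈ [0,1]^{X_real}. Given θ, each x belongs to D independently with probability θ(x). This is a mixture of tuple-independent distributions, which were used to model disclosure in [MS04]. Attributes may be correlated in any way. Define

$$d=I(\theta;D),$$

with information measured in nats. If π has finite support, then d ≤ ln|supp π|. For example, if θ comes from a graphical model with r parameters of b bits each, then d ≤ rb, however large the table is.

### 2.2 Privacy Requirements

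Let Res(D) be a real-valued aggregate. Let V be an attacker's output, which takes countably many values and may be its entire view. The output v *wins* if some interval J of length ε satisfies Pr[Res(D) ∈ J | V = v] > δ. The following is a Bayesian form of the definition in [DZDC09].

**Definition 2.1.** A scheme is *(ε,δ,p)-private for Res at limit u* if every attacker making at most u queries wins with probability at most p.

### 2.3 Attack: Cost and Strategies

Attackers are randomized, adaptive and computationally unbounded. They know the prior and the scheme, may use overflowing answers, and can read the flag of every returned tuple. Only queries are charged.

In [DZDC09] the flag is a CAPTCHA. CAPTCHA solutions can be bought [MLK+10], and if one costs as much as φ queries, the costs of our attacks grow by a factor of at most 1 + kφ. We claim no optimality when flags cannot be read at any price.

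### 2.4 Defense: Dummy Insertion

Each x ∈ X_dum has a cost c(x) > 0, and c(F) = Σₓ c(x)F(x). A *scheme of budget B* is a randomized map from (θ,D) to a multiset F with c(F) ≤ B. The dummies are fixed before the attack starts.

Unit costs give the utility measure of [DZDC09]. If c(x) is the probability that a normal user's query selects x, then c(F) is the expected number of dummies that such a query selects. Inadmissible dummies are left out of X_dum.

### 2.5 Problem Definition

Write A^S for the output of attacker A against scheme S, and TV for the total variation distance between laws.

**Definition 2.2.** A scheme S\* of budget B is *(Λ,η)-optimal at limit u* if, for every u-query attacker A and every scheme S of budget B, some attacker A′ making at most Λu queries satisfies

$$\mathrm{TV}\big((\theta,A^{S^*}),\ (\theta,A'^{\,S})\big)\le\eta .$$

The definition mentions no aggregate. It compares the two schemes on every inference problem about θ, in the manner of Blackwell [Bla53].

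**Problem:** Given the interface, the costs, π, B > 0, an integer u ≥ 1 and η ∈ (0,1), construct a (Λ,η)-optimal scheme with small Λ.

## 3. PROBING ATTACK AND DEFENSE

Two examples show the difficulty.

**Example A:** All real tuples lie at one of two locations, and the secret is which one. Dummies placed only on the occupied location announce the secret.

**Example B:** A secret is stored at one of very many locations, and easily reached tuples say which one. Dummies placed without looking at the data will miss it.

Thus the dummies must sometimes depend on the data, and this dependence can leak. We let them depend only on information that the attacker could extract anyway.

### 3.1 Probes

**Definition 3.1.** A *range* R is an initial segment, in rank order, of a query Q. It may be empty or all of Q. A *probe* is a pair e = (R,j) with an integer j ≥ k. Its outcome e(D) is the list of the first j tuples of D ∩ R, or all of them if there are fewer.

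Let 𝓡 be the set of ranges, so |𝓡| ≤ (|X|+1)∏(Uᵢ+1).

The *revealed segment* of a probe is the initial segment of R that ends at the j-th real tuple, or R itself if there is no such tuple. Observing an outcome is equivalent to observing D on that segment. Dummies do not affect the outcome. They affect only the cost of obtaining it.

**Lemma 3.2.** An attacker can determine e(D) with at most W(j + F(R))/k queries. It can also retrieve all T published tuples of a query with at most 1 + (W−1)T/k queries, under any ranking.

*Proof.* Issue Q, and maintain a partition of Q into issued queries, called leaves. A leaf is *open* if its latest page overflowed. Its *frontier* is the last tuple on that page. To *expand* a leaf, split it on its first unspecified attribute and issue all the resulting queries. If no attribute is unspecified, turn its page instead.

Let f be the best-ranked frontier of an open leaf. Every published tuple of Q strictly above f has been seen. Stop if no leaf is open, if f ∉ R, or if at least j real tuples of Q lie strictly above f. In each case e(D) is known. Otherwise expand the leaf of f and repeat.

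Let P be the revealed segment, and put T = D(P) + F(P) ≤ j + F(R). At every expansion f ∈ P, so all k tuples on the expanded page lie in P. The leaves split on a given attribute aᵢ are pairwise disjoint. Hence there are at most T/k of them, each costing Uᵢ queries. The turned pages are also disjoint, so there are at most T/k page turns. The total is at most

$$1+(W-1)T/k\le W(j+F(R))/k.$$

For the second claim, expand until no leaf is open and count in the same way. ∎

### 3.2 Pricing Information

Fix the parameters

$$\ell=\Big\lceil\log_2\frac{4(u+1)|\mathcal R|}{\eta}\Big\rceil,\qquad \gamma=\frac{\eta^2}{2^{12}\,u(k+\ell)},\qquad \Lambda=\frac{2^{14}\,W d\,(1+\ell/k)}{\eta^3}.$$

From now on we use only the finitely many probes with k ≤ j ≤ 8uk + 5ℓ.

A *transcript* σ is a list of probes with outcomes that jointly have positive probability. Conditioning on σ fixes D on a union of revealed segments. Therefore **the real tuples remain independent given (θ,σ)**. Let I_σ(e) be the mutual information between θ and e(D) under the law conditioned on σ.

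Let M be the set of fractional placements μ: X_dum → [0,∞) with Σₓ c(x)μ(x) ≤ B/2.

**Definition 3.3.** A transcript σ is *settled* if some μ_σ ∈ M satisfies

$$I_\sigma(e)\le\gamma\,\big(j+\mu_\sigma(R)\big)\quad\text{for every probe }e=(R,j). \tag{1}$$

The set M is a compact polytope, and I_σ(e) − γ(j + μ(R)) is affine in μ. If σ is not settled, the minimax theorem therefore gives a distribution ν_σ on probes such that

$$\gamma\,\mathbb E_{e\sim\nu_\sigma}\big[j+\mu(R)\big]\le\mathbb E_{e\sim\nu_\sigma}I_\sigma(e)\quad\text{for every }\mu\in M. \tag{2}$$

For each σ, fix one such μ_σ or ν_σ.

**Key Observations:**

* At an unsettled transcript, the attacker buys information at a bounded price wherever the dummies are. There are only d nats to buy.
* At a settled transcript, one placement makes information from every single probe expensive. It remains to show that adaptive sequences of overlapping queries do little better.

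## 4. COUNTER-LEARNER

### 4.1 Algorithm COUNTER-LEARNER

```
// Rehearsal
1: σ = empty transcript
2: while σ is not settled
3:     draw a probe e from ν_σ and append (e, e(D)) to σ
// Placement
4: repeat
5:     draw F(x) ~ Poisson(μ_σ(x)) independently for x in X_dum
6: until c(F) ≤ B and μ_σ(R) ≤ 2F(R) + 2ℓ for every range R
7: insert F
```

The algorithm uses D and π, but not θ. Each probe is chosen from the preceding transcript and fresh coins. Hence conditioning on the rehearsal reaching σ has the same effect on (θ,D) as conditioning on the outcomes listed in σ.

We use one tail bound throughout. Let Z have mean a and be either Poisson or a sum of independent Bernoulli variables. Then E 2^Z ≤ e^a and E 2^{−Z} ≤ e^{−a/2}. Markov's inequality gives, for every h > 0,

$$\Pr[Z\ge 2a+h]\le2^{-h},\qquad \Pr[Z\le a/2-h]\le2^{-h}. \tag{3}$$

A draw in Line 5 exceeds the budget with probability at most 1/2. By (3), it violates the condition on ranges with probability at most |𝓡|2^{−ℓ} ≤ 1/8. So the placement loop ends almost surely.

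### 4.2 Privacy Guarantee

We first show that no scheme can defend the rehearsal's transcript.

**Lemma 4.1.** The rehearsal ends almost surely. Let λ ≥ 1, and let F′ be produced by any scheme of budget λB. The probes (R_t,j_t) of a rehearsal run with fresh coins satisfy

$$\mathbb E\sum_t\big(j_t+F'(R_t)\big)\le 2\lambda d/\gamma .$$

In particular, an attacker can run the rehearsal against that scheme with at most 2λWd/(kγ) queries in expectation.

*Proof.* Let σ_t be the transcript after t steps, held constant once it is settled. Let G_t be the mean of I_{σ_{t−1}}(e) over e ∼ ν_{σ_{t−1}} if step t is taken, and 0 otherwise.

Given σ_{t−1}, the next probe is independent of (θ,D,F′). By the chain rule and data processing, for every T,

$$\sum_{t\le T}\mathbb E\,G_t=I(\theta;\sigma_T)\le I(\theta;D)=d .$$

Now condition on σ_{t−1} and F′, and apply (2) with μ = F′/(2λ) ∈ M. Summing over t gives

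$$\mathbb E\sum_t\big(j_t+F'(R_t)/(2\lambda)\big)\le d/\gamma.$$

This implies the stated bound. Since j_t ≥ 1, it also shows that the expected number of steps is finite. Lemma 3.2 gives the query cost. ∎

Next we need a comparison of adaptive processes. It is a form of the classical Hellinger bound (see [JS03, FKQR21]), and we include a proof. The expectation is taken under the *second* process.

**Lemma 4.2.** Let p and q be laws of a sequence (o₁,…,o_u) over finite sets. Let p_t and q_t be their laws for o_t given the past. Then

$$\mathrm{TV}(p,q)\le\Big(8\,\mathbb E_q\sum_t\mathrm{KL}(p_t\Vert q_t)\Big)^{1/2}.$$

*Proof.* Put h_t = 1 − Σ_o √(p_t(o)q_t(o)). By Jensen's inequality, h_t ≤ −ln(1−h_t) ≤ KL(p_t‖q_t)/2.

Work under q, and let r_t = √(p_t(o_t)/q_t(o_t)). Given the past, r_t has mean 1 − h_t and second moment at most 1. Define Y₀ = 1 and Y_t = min(2, Y_{t−1}r_t). Then

$$\mathbb E[(1-Y_t)^2\mid\text{past}]\le\mathbb E[(1-Y_{t-1}r_t)^2\mid\text{past}]\le(1-Y_{t-1})^2+4h_t .$$

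Hence E(1−Y_u)² ≤ 4EΣh_t. Since 0 ≤ Y_u ≤ ∏r_t,

$$\mathrm{TV}(p,q)=\mathbb E\Big(1-\prod_t r_t^2\Big)_+\le2\,\mathbb E|1-Y_u|\le4\Big(\mathbb E\sum_t h_t\Big)^{1/2}. \qquad∎$$

We now show that almost nothing beyond the transcript leaks.

**Lemma 4.3.** Condition on the final transcript σ and the dummies F of COUNTER-LEARNER. For every u-query attacker A there is a distribution q_{σ,F}, determined by A, σ and F, such that

$$\mathbb E_{\theta\mid\sigma}\ \mathrm{TV}\big(\text{law of }A\text{'s output given }(\theta,\sigma,F),\ \ q_{\sigma,F}\big)\le\eta/2 .$$

*Proof.* Since F is drawn from σ and fresh coins, conditioning on F does not change the law of (θ,D) given σ. By convexity of TV we may fix A's coins. We may also assume that A never asks for a page twice, and that it stops within u queries on every sequence of answers.

*Step 1: From queries to requests.* A *request* (R,s) returns the first s tuples of D ∩ R.

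Whenever A asks for page i of a query Q with i ∈ {1,2,4,…}, set s = 2ik. Let R be the longest initial segment of Q with F(R) < s, and make the request (R,s). If R ≠ Q, the next element of Q is a dummy value that brings the dummy count to at least s. So in either case F and the reply determine the first s published tuples of Q. These determine pages i,…,2i−1 and their overflow bits.

If A reads a pages of Q, the corresponding values of s sum to less than 4ak. Thus A can be run using at most u adaptive requests (R_t,s_t), which always satisfy

$$k\le s_t\le 2uk,\qquad \sum_t s_t\le4uk,\qquad F(R_t)<s_t. \tag{4}$$

*Step 2: From one table to independent tables.* Fix θ. Let D₁,…,D_u be independent tables, each with the law of D given (θ,σ).

We build a table D′ lazily. To answer request t, scan R_t ∩ X_real in rank order. Whenever the scan meets a value whose membership in D′ is undecided, copy its membership from D_t. Stop when s_t members of D′ have been met or R_t ends. After the last request, decide the remaining values by fresh draws with their probabilities given (θ,σ).

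Every decision uses a previously unread independent coin with the correct bias. Hence D′ has the law of D given (θ,σ), and all replies are correct for D′.

Consider the probe e_t = (R_t, 4s_t + 5ℓ), and let P_t be its revealed segment on D_t. Say that scan t *fails* if it goes beyond P_t. In that case

$$D_t(P_t)=4s_t+5\ell\quad\text{and}\quad D'(P_t)<s_t. \tag{5}$$

Let a(P) be the expected number of real tuples in a range P given (θ,σ). By (3), except with probability (u+1)|𝓡|2^{−ℓ} ≤ η/4, all t and all ranges P satisfy

$$D_t(P)<2a(P)+\ell<4D'(P)+5\ell .$$

This rules out (5).

Let G be the procedure that performs these scans using only the outcomes e₁(D₁), e₂(D₂), …, and that halts with a fixed output if a scan fails. For every θ, the output laws of G and A are within η/4.

The procedure G is defined on every sequence of probe outcomes. On every such sequence, (1), Line 6 and (4) give

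$$\sum_t I_\sigma(e_t)\le\gamma\sum_t\big(4s_t+5\ell+\mu_\sigma(R_t)\big)\le\gamma\sum_t(6s_t+7\ell)\le24\gamma u(k+\ell). \tag{6}$$

*Step 3: Removing θ.* Let p_{θ,e} be the law of e(D) given (θ,σ), and let q_e be its law given σ alone. Then E_{θ|σ} KL(p_{θ,e}‖q_e) = I_σ(e).

In Step 2, each probe e of G receives a fresh draw from p_{θ,e}. Define q_{σ,F} to be the output law of G when each probe instead receives a fresh draw from q_e. This reference run does not depend on θ.

Pad both runs to u steps with constant outcomes, and apply Lemma 4.2 for each θ. By Jensen's inequality and (6), the average distance between the runs is at most

$$\Big(8\,\mathbb E_{\rm ref}\sum_t I_\sigma(e_t)\Big)^{1/2}\le\big(192\,\gamma u(k+\ell)\big)^{1/2}\le\eta/4 .$$

Adding the error from Step 2 proves the lemma. ∎

**Theorem 4.4.** In the model of Section 2, COUNTER-LEARNER has budget B and is (Λ,η)-optimal at limit u, where

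$$\Lambda=2^{14}\,W\,I(\theta;D)\,(1+\ell/k)/\eta^3 .$$

More precisely, denote the scheme by S\*. For every u-query attacker A and every λ ≥ 1, there is a single attacker A′, making at most λΛu queries, such that

$$\mathrm{TV}\big((\theta,A^{S^*}),\ (\theta,A'^{\,S})\big)\le\eta\quad\text{for every scheme }S\text{ of budget }\lambda B .$$

*Proof.* Line 6 enforces the budget.

The attacker A′ runs the rehearsal through the interface of S, using Lemma 3.2. It then runs Lines 4–6 privately and outputs a draw from q_{σ,F}. Probe outcomes do not depend on the dummies of S, so (θ,σ,F) has the same law as in the owner's run. By Lemma 4.3, the two joint laws in the theorem are within η/2.

Finally, stop A′ if it would exceed λΛu = 4λWd/(kγη) queries. By Lemma 4.1 and Markov's inequality, this happens with probability at most η/2. ∎

### 4.3 Number of Inserted Dummy Tuples

Call an aggregate *Δ-stable* if Pr[|Res(D) − f(θ)| > Δ] ≤ η for some function f. By Chebyshev's inequality, a COUNT with expected value at most m is √(m/η)-stable. So is a SUM of values in [−1,1] over the same tuples.

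**Corollary 4.5.** Let Res be Δ-stable. Suppose some scheme of budget B is (ε+4Δ, δ, p)-private for Res at limit Λu. Then COUNTER-LEARNER with budget B is (ε, δ+2√η, p+3√η)-private for Res at limit u.

*Proof.* Let V be the output of a u-query attacker against COUNTER-LEARNER. Let V′ be the output of its simulator against the other scheme. Let H be the set of winning values of V′ for the parameters (ε+4Δ, δ). Then Pr[V ∈ H] ≤ p + η.

Let G be the set of values v ∉ H that win for V with parameters (ε, δ+2√η), and let J_v be a witnessing interval. Obtain J′_v and J″_v by widening J_v on each side by Δ and 2Δ. Then

$$\begin{aligned}2\sqrt\eta\,\Pr[V\in G]&\le\mathbb E\big[1_G(V)\,(1\{\mathrm{Res}\in J_V\}-\delta)\big]\\&\le\mathbb E\big[1_G(V)\,(1\{f(\theta)\in J'_V\}-\delta)\big]+\eta\\&\le\mathbb E\big[1_G(V')\,(1\{f(\theta)\in J'_{V'}\}-\delta)\big]+2\eta\\&\le\mathbb E\big[1_G(V')\,(1\{\mathrm{Res}\in J''_{V'}\}-\delta)\big]+3\eta\ \le\ 3\eta .\end{aligned}$$

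The third line applies Theorem 4.4 to a function with values in [−δ, 1−δ]. The last inequality holds because G and H are disjoint. So V wins with probability at most p + η + 1.5√η ≤ p + 3√η. ∎

The competing scheme may be different for each aggregate. Suppose costs are unit, and each aggregate Resᵢ in a collection can be protected on its own with Nᵢ dummies. Then maxᵢ Nᵢ dummies protect the whole collection in the sense of the corollary, however many aggregates it contains.

### 4.4 Efficiency and Limits

The algorithm solves linear programs indexed by all probes, and we do not claim that it runs in polynomial time. The constants are also large. Theorem 4.4 is informative when Λu is below the cost of crawling the table. Two of its features are unavoidable.

**Theorem 4.6.** Let r be a positive multiple of 10, and let η < 0.4. For every k and u there is a Boolean interface with ⌈log₂ r⌉ attributes, unit costs and budget N = ruk/10 for which the following hold.

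(a) For a prior with d = r ln 2, every (Λ,η)-optimal scheme at limit u has Λ ≥ r/10.

(b) There are r priors, each with d = ln 2, such that a single scheme that is (Λ,η)-optimal at limit u for all of them has Λ ≥ r/10.

*Proof.* Take r distinct fully specified queries Q₁,…,Q_r. Each Qᵢ contains one real value xᵢ and one dummy value, and X contains nothing else. All dummy values outrank all real values. In both parts, θ is the indicator vector of D.

Let Sᵢ put all N dummies in Qᵢ. An attacker making fewer than N/k = ru/10 queries against Sᵢ sees only dummies and overflow bits on every query containing Qᵢ. Its view is therefore unaffected by whether xᵢ ∈ D. It suffices to find, for any given scheme, an index i and a u-query attacker that guesses this fair bit with probability at least 0.9.

(a) Let D be a uniformly random subset of {x₁,…,x_r}. Some i has E F(Qᵢ) ≤ N/r = uk/10. With probability at least 0.9 we have F(Qᵢ) < uk, and then u pages show all of Qᵢ.

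(b) Under prior i, let D be ∅ or {xᵢ} with equal probability. Choose i with E[F(Qᵢ) | D = ∅] ≤ uk/10. The attacker reads up to u pages of Qᵢ. It answers "absent" exactly when it reaches the end without seeing xᵢ. It is correct with probability at least 0.95. ∎

### 4.5 Extensions

**Inexact priors.** Suppose the scheme is built for π, while the true prior satisfies π′ ≤ κπ. The distance in Theorem 4.4 is an average over θ of nonnegative terms. The theorem therefore holds under π′ with error κη.

**Rivals that also change the ranking.** Suppose costs are unit, B = N, and Pr[|D| > N] ≤ η. Suppose also that every combination of searchable values has a dummy value that outranks all real values. Then A′ can be made to work, with 2Λu queries and error 2η, even against rivals that combine N dummies with a secret or query-dependent ranking.

To see this, skip any probe whose range contains no real value. Answer every other probe by crawling its whole query Q. Form F′ by replacing each published tuple with a top-ranked dummy having the same searchable values, and put F′ = ∅ if |D| > N. Then c(F′) ≤ 2N. When |D| ≤ N, the query Q holds exactly F′(R) published tuples, so its crawl costs at most W(j + F′(R))/k. Lemma 4.1 now applies with λ = 2.

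## 5. CASE STUDY: INDEPENDENT ATTRIBUTES

The synthetic tables in [DZDC09] have independent, biased attributes. We determine the best possible protection for such data when the marginals are unknown to the attacker.

Every attribute has domain [U], with U ≥ 2. Let ρ be a finitely supported distribution on strictly positive probability vectors over [U]. Draw marginals v₁,…,vₙ independently from ρ, and set θ(x) = m∏ᵢvᵢ(xᵢ). Both X_real and X_dum are copies of [U]ⁿ. Dummies have unit cost and outrank all real tuples.

The budget is N = ⌊m^β⌋ with β ≥ 1. We fix U, ρ, k and β, and let m → ∞ with n/log m → ∞ and n = m^{o(1)}. In particular, θ(x) ≤ 1 for large m.

For b ∈ [U], put M_b(s) = E_{v∼ρ}[v(b)^s]. For 0 < s ≤ 1, let g(s) ∈ (0,1] be the unique solution of the first equation below, and set g(0) = 0:

$$\sum_b M_b(s)^{1/g(s)}=1,\qquad\qquad \alpha=\max_{0\le s\le1}\big(\beta g(s)-s\big).$$

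The function g is continuous, so 0 ≤ α < β.

**Theorem 5.1.** Fix ξ > 0.

(a) Under some scheme with N dummies, the view of every attacker making at most m^{α−ξ} queries agrees, with probability 1 − o(1), with a view that is independent of (θ,D).

(b) Some attacker making at most m^{α+ξ} queries recovers all of v₁,…,vₙ with probability 1 − o(1) against every scheme with N dummies.

(c) If ρ is not a point mass, then α > 0 already for β = 1.

*Proof.* (a) We may assume α > 0. Let s > 0 attain the maximum, and put g = g(s) and w(b) = M_b(s)^{1/g}. Insert N independent dummies whose attributes are drawn independently from w. Write w(Q) for the probability that one such dummy lies in Q.

Call Q *broad* if Nw(Q) ≥ 2(k+h), where h = n + n log₂(U+1). By (3) and a union bound, with probability at least 1 − 2^{−n} every broad query contains more than k dummies. For large m no fully specified query is broad, so broad queries cannot be paged. Their answers are then the same as on the table F alone.

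If Q is not broad, then

$$\Pr[D\cap Q\ne\emptyset]\le\mathbb E\min(1,\theta(Q))\le\mathbb E\,\theta(Q)^s=m^s\,w(Q)^{g}\le m^{-\alpha+o(1)} .$$

Run the attacker on F alone. Its queries in that run are independent of (θ,D). By a union bound, with probability 1 − o(1) none of its non-broad queries meets D. The run on the true table is then identical.

(b) We may assume ξ < β − α. Consider distributions τ on [U] × supp ρ whose first marginal w has entropy H = H(w) > 0. Define

$$K=\mathrm{KL}(\tau\Vert w\otimes\rho),\qquad L=\mathbb E_{(b,v)\sim\tau}\ln\frac1{v(b)},\qquad \Phi(\tau,s)=\beta\,\frac{K+sL}{H}-s .$$

For s > 0, take w(b) = M_b(s)^{1/g(s)} and τ(v | b) = ρ(v)v(b)^s/M_b(s). This gives K + sL = g(s)H. For s = 0, take τ = w ⊗ ρ with w uniform. Hence inf_τ Φ(τ,s) ≤ α for every s.

The function Φ is continuous, and it is affine in s. It is quasi-convex in τ, because K + sL is nonnegative and convex while H is positive and concave. Both domains are convex, and [0,1] is compact. Under these conditions Sion's theorem [Sio58] allows the infimum and the maximum to be exchanged. So some τ satisfies

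$$\max_s\Phi(\tau,s)=\frac{\beta K}{H}+\Big(\frac{\beta L}{H}-1\Big)_+\le\alpha+\xi/2. \tag{7}$$

Let r = ⌈β ln m/H⌉, and round τ to a type with denominator r. Form a random query by choosing r distinct attributes uniformly from the first half of the attributes. Assign them a uniformly random word whose type is the first marginal of the rounded τ. There are e^{rH+o(r)} such words [CT06, Ch. 11]. Thus any fixed tuple is selected with probability at most m^{−β+o(1)}.

Draw q = ⌈m^{α+3ξ/4}⌉ such queries independently and crawl them all. They are independent of (D,F). By Lemma 3.2 the expected cost is qm^{o(1)}, so the cost is at most m^{α+ξ}/2 with probability 1 − o(1).

Call a query *good* if its r pairs (assigned value, vᵢ) have the rounded type τ. With probability 1 − o(1), the empirical distribution of the vᵢ in the first half is ρ + o(1). Fix such marginals. Since r = o(n), the method of types shows that a query is good with probability m^{−βK/H+o(1)}. All good queries have the same mass θ(Q) = m^{1−βL/H+o(1)}.

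By (7), the expected number of good queries and their expected total mass are both at least m^{ξ/4−o(1)}. The number is binomial, so both reach half their expectations with probability 1 − o(1). For each good query, the expected fraction of its mass covered by the other queries is at most qm^{−β+o(1)} = o(1). By Markov's inequality, the union Z of all the queries therefore has θ(Z) ≥ m^{ξ/4−o(1)} with probability 1 − o(1).

The set Z constrains only the first half of the attributes. For i in the second half, given θ and Z, the number of real tuples in Z with aᵢ = b is a sum of independent Bernoulli variables with mean θ(Z)vᵢ(b). By Chernoff's bound and a union bound, all observed frequencies are within o(1) of the vᵢ(b) with probability 1 − o(1). This identifies each such vᵢ, because supp ρ is finite. Exchanging the two halves recovers the rest.

(c) For 0 < s < 1, strict Jensen's inequality gives Σ_b M_b(s)^{1/s} < Σ_b E v(b) = 1. Hence g(s) > s. ∎

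Here d ≤ n ln|supp ρ|, so Λ = m^{o(1)} when η = 1/log m and u is polynomial in m. By Theorem 4.4, COUNTER-LEARNER attains the optimal exponent α for hiding θ.

As an example, let each Boolean attribute have bias p toward an unknown, uniformly random value, and let N = m. Then

$$\alpha=\max_{0\le s\le 1}\big[1-s-\log_2\big(p^s+(1-p)^s\big)\big].$$

This is the Chernoff information, in bits, between a p-biased coin and a fair coin. It is about 0.03 for p = 0.3, 0.16 for p = 0.1 and 0.39 for p = 0.01. On such data, polynomially many queries can be forced, but the exponent is small unless the data is strongly skewed.

The dummies in part (a) fill the first page of every broad query. Unit costs do not register this inconvenience, whereas the workload costs of Section 2.4 charge for it.

## 6. RELATED WORK

The closest work is [DZDC09], from which we take the problem, the dummy insertion paradigm and the privacy game. Samplers and estimators for hidden databases appear in [DDM07, DZD09, DJJ+10]. Aggregate suppression was later studied through randomized generalization [JZMD11] and for keyword search engines [ZZD12]. To our knowledge, no earlier work compares a dummy insertion scheme with all others.

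The counting argument in Lemma 3.2 is of the kind used for crawling in [SZTJ12]. Retrieval in rank order beyond the top k was studied in [TZD12]. Ron and Tsur [RT14] bound the cost of estimating the size of a hidden set through restricted queries, without a defender.

Universally optimal mechanisms are known in differential privacy for a single count [GRS09], and they fail to exist in more general settings [BN10]. There, privacy is fixed and optimality is over users' utilities. Here the utility budget is fixed and optimality is over attackers' goals. Definition 2.2 resembles best-possible obfuscation [GR07]. The principle that a defense should act only on what the attacker could know comes from simulatable auditing [KMN05].

The minimax step follows the pattern of the hard-core lemma [Imp95]. Choosing experiments by comparing cost with information gain follows information-directed sampling [RV14]. Comparing an adaptive learner with a reference process is a standard lower bound technique, used for example in [FKQR21]. The rounding in Lines 4–6 is an ε-net argument [HW87].

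## 7. FINAL REMARKS

For a known prior with conditionally independent tuples, a public ranking and readable flags, one transcript describes what dummy insertion can achieve, up to the factor Λ. Every scheme of the given budget yields that transcript, with probability at least 1 − η/2, within Λu queries. COUNTER-LEARNER yields almost nothing else about θ within u queries.

Several questions remain open. We do not know which priors admit a polynomial-time version of the algorithm, or the best dependence of Λ on W, ℓ and η. Our optimality results also do not cover unreadable flags, or owners who insert dummies while an attack is under way.
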